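# Surrogates That Guarantee Fairness at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

## A Training Protocol

Bendekgey & Sudderth [4] train fair classifiers by adding $\lambda$ times a surrogate disparity $\Delta_g$ to the logistic loss and running a local optimizer. They raise $\lambda$ until the disparity $\Delta$ of the hard decisions drops to zero. Their theorems identify surrogates $g$ that make the objective unbounded below, but do not say whether raising $\lambda$ must work. We ask: **for which surrogates is every local minimizer nearly fair, on every data set and for every architecture?**

None of the surrogates proposed in [4] has this property. For any $\lambda$, even their global minimizers can have $\Delta$ arbitrarily close to 1. The three surrogates below do have guarantees, and with weight decay they never degenerate. Here $\tau>0$ is a width, and $M(z)=\int_0^\infty e^{-zt-t^2/2}dt$ is the Gaussian Mills ratio.

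| Surrogate | $g(r)$ | At every local minimizer |
|---|---|---|
| Laplace | $\frac12e^{r/\tau}$ if $r\le0$, and $1-\frac12e^{-r/\tau}$ if $r>0$ | $\Delta\le\Delta_g+\tau^2/(4\lambda)$ |
| Mills | $\frac12\int_0^{r/\tau}M(\lvert z\rvert)\,dz$ | $\Delta\le(\tau^2/4+1/e)/\lambda$ |
| Rectified log | $\log(1+\max(0,r)/\tau)$ | $\Delta\le(\tau+1/e)/\lambda$ |

Sec. B derives these bounds from one inequality. Sec. C shows that, as $\lambda\to\infty$, this inequality gives the exact worst-case demographic disparity of a general surrogate. Sec. D shows that plain mini-batch SGD with the rectified log enforces population fairness of the hard decisions, whether or not it converges.

### A.1 Fair Logistic Regression with Learned Features

A data set is a finitely supported distribution of triples $(\mathbf x,s,y)$, with $s\in\{a,b\}$ and $y\in\{0,1\}$. For demographic parity, $\mathbb E_a$ and $\mathbb E_b$ average over the two groups. For equality of opportunity, they average over the members of each group with $y=0$.

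The score is $f(\mathbf x)=\mathbf w^T\Phi(\mathbf x)+w_0$, where $\Phi$ may be any network. The decision is $H(f)$, where $H(r)=1_{\{r>0\}}$. For any function $h$, define
$$\Delta_h=\mathbb E_a h(f)-\mathbb E_b h(f),\qquad \Delta=\Delta_H .$$
Let $\sigma$ be the logistic function, $\ell_y(r)=\log(1+e^r)-yr$, and $L=\mathbb E\,\ell_y(f)$. For $\lambda>0$ and $\alpha\ge0$, the objective is
$$\mathcal L_{g,\lambda}=L+\lambda\Delta_g+\tfrac\alpha2\|\mathbf w\|^2,\tag{1}$$
plus any regularizer on the parameters of $\Phi$. The intercept $w_0$ is not penalized.

Unless stated otherwise, a *surrogate* is a continuous nondecreasing function whose restrictions to $(-\infty,0]$ and $[0,\infty)$ are $C^2$. Derivatives at 0 are taken from the left. A point is *stationary* if the gradient of (1) in $(w_0,\mathbf w)$, computed with this convention, vanishes.

### A.2 Earlier Guarantees

**Convexity and Margins.** Lohaus et al. [14] show that a small surrogate disparity need not imply fairness. Their remedy is a bisection over $\lambda$, which needs a strongly convex objective and two multipliers with disparities of opposite sign. Yao et al. [20] bound $\Delta$ by a sharpened sigmoid surrogate, assuming that most learned scores are far from zero. We assume neither convexity nor margins.

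**Upper Bounds and Oracles.** Pointwise upper bounds on $\Delta$ [11, 19] are valid everywhere, but can be large even when both groups have the same score distribution. The penalty $\Delta_g$ vanishes in that case. Agarwal et al. [1] and Cotter et al. [7] enforce hard constraints with near-optimal accuracy, but for non-convex models they need a global optimization oracle. Song et al. [16] characterize Fisher consistency, which concerns minimization over all measurable functions. We know of no earlier bound on $\Delta$ for a difference penalty that holds at all local minimizers, or along SGD, for arbitrary networks and data.

**Borrowed Ideas.** Optimality of an intercept gives exact coverage in quantile regression [12], and online gradient descent inherits such identities [2, 10]. Błasiok et al. [5] derive calibration from optimality under post-processing. Our operators generate Pearson diffusions [8], and solving for $g$ follows the generator form of Stein's method [3, 18], where the Mills ratio is classical. It is also classical that a second-order operator inverts Laplace smoothing [13, 17].

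## B Conditions for Guaranteed Fairness

Whatever $\Phi$ is, the last layer can shift and rescale the score. We record the resulting optimality conditions with operators
$$\mathcal Ah(r)=q(r)h''(r)+(u-vr)h'(r),\tag{2}$$
where $q$ is a nonnegative polynomial of degree at most 2, $u\in\mathbb R$, and $v\ge0$. Throughout, $\mathcal A$ has this form.

Define $C_{\mathcal A}=\sup_{r,y}\mathcal A\ell_y(r)$. This is finite, because $\ell_y''=\sigma'\le\frac14$ decays exponentially, $|\ell_y'|\le1$, and $-r\ell_y'(r)\le|r|e^{-|r|}\le1/e$. Write $\operatorname{osc}h=\sup h-\inf h$. We fix $\kappa\ge0$, and assume that either $\alpha=0$ or $q$ is constant.

**Theorem 1** (General bound on the hard disparity). *The inequality*
$$\Delta\le\kappa\Delta_g+\operatorname{osc}(H-\kappa g+\mathcal Ag)+C_{\mathcal A}/\lambda\tag{3}$$
*holds in each of these cases:*

*(1) at every local minimizer, if $g$ is $C^1$;*

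*(2) at every local minimizer, if $q=0$ and $u\le0$;*

*(3) at every stationary point, if $q=0$.*

*Proof of Theorem 1.* For an affine function $\xi(r)=\xi_0+\xi_1r$, the score $f+\epsilon\xi(f)$ is obtained by moving $(w_0,\mathbf w)$ along a line. Let $F_\xi(\epsilon)$ be the objective on this line. If $\xi_0\le0$, scores equal to zero do not become positive for $\epsilon>0$. The right derivatives at $\epsilon=0$ are then
$$F_\xi'=\mathbb E[(\xi\ell_y')(f)]+\lambda\Delta_{\xi g'}+\alpha\xi_1\|\mathbf w\|^2,\tag{4}$$
$$F_\xi''=\mathbb E[(\xi^2\ell_y'')(f)]+\lambda\Delta_{\xi^2g''}+\alpha\xi_1^2\|\mathbf w\|^2.\tag{5}$$

In case (1), formula (4) is a two-sided derivative for every $\xi$, so it vanishes. Hence (5) is nonnegative whenever $\xi_0\le0$. Write $q$ as a sum of two squares of affine functions, with signs chosen so that both are nonpositive at 0. Add (5) for these two functions to (4) for $\xi=u-vr$. The last term of (5) is zero by assumption, and the last term of (4) is $-\alpha v\|\mathbf w\|^2\le0$. Thus
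$$\mathbb E[\mathcal A\ell_y(f)]+\lambda\Delta_{\mathcal Ag}\ge0.\tag{6}$$
For $\xi=u-vr$, the right side of (4) is nonnegative in case (2) and zero in case (3). So (6) holds in these cases too. Finally,
$$\Delta-\kappa\Delta_g=\Delta_{H-\kappa g+\mathcal Ag}-\Delta_{\mathcal Ag}\le\operatorname{osc}(H-\kappa g+\mathcal Ag)+C_{\mathcal A}/\lambda.\qquad\square$$

A surrogate therefore need not approximate $H$. It is enough that it make $H-\kappa g+\mathcal Ag$ constant.

**Theorem 2** (Special cases). *For every data set, architecture, $\alpha\ge0$ and $\lambda>0$, the three bounds in the table hold at every local minimizer.*

*Proof of Theorem 2.* For the Laplace surrogate, direct differentiation gives $H-g+\tau^2g''=0$. Apply case (1) with $\kappa=1$, $q=\tau^2$ and $u=v=0$.

For the Mills surrogate, $M'(z)=zM(z)-1$ gives $H+\tau^2g''-rg'=\frac12$. Apply case (1) with $\kappa=0$, $q=\tau^2$, $u=0$ and $v=1$.

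For the rectified log, $H-(\tau+r)g'=0$. Apply case (2) with $\kappa=0$, $u=-\tau$ and $v=1$. □

The Laplace bound uses only optimality of the intercept, so it can be secured by a scalar minimization after any training procedure. It says that the exact Lagrangian $L+\lambda\Delta$ exceeds the computed one by at most $\tau^2/4$. In particular, if $L+\lambda\Delta_g\le\log2$, the value at $f\equiv0$, then $\Delta\le(\log2+\tau^2/4)/\lambda$.

Case (2) with $u=-1$ and $v=0$ also gives $\Delta\le1/\lambda$ for the rectified linear surrogate $\max(0,r)$ of Zafar et al. [21]. That surrogate can degenerate [4], so local minimizers need not exist. We next show that ours are stable, and that the two differentiable ones give optimal classifiers when the model is unrestricted.

**Theorem 3** (Stability and accuracy).

*(1) Suppose both labels occur, and $\Phi$ is continuous and of polynomial growth in its parameters. Apply positive weight decay to all parameters except $w_0$. Then, for each surrogate in the table and every $\lambda$, the objective attains its minimum.*

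*(2) Suppose each value $f(\mathbf x)$ is a free, unregularized parameter, and $g$ is the Laplace or Mills surrogate with $\tau\ge2$. At every stationary point, $H(f)$ has the least classification error among all classifiers whose disparity is at most its own.*

*Proof of Theorem 3.* (1) Since $M(z)\le\min(\sqrt{\pi/2},1/z)$, all three surrogates satisfy $0\le g'(r)\le2/(\tau+|r|)$. Thus
$$|\Delta_g|\le4\log\big(1+(\max f-\min f)/\tau\big).$$
The range of $f$ does not depend on $w_0$ and grows polynomially in the other parameters. Weight decay dominates this logarithm, so those parameters are bounded on each sublevel set. The loss then bounds $w_0$, because both labels occur. Sublevel sets are therefore compact.

(2) Let $\eta(\mathbf x)=P(y=1\mid\mathbf x)$, write $\Delta_h=\mathbb E[c(\mathbf x)h(f)]$, and set $t=\lambda g'(0)c$. As in Menon & Williamson [15], a classifier minimizes error plus $2\lambda g'(0)$ times disparity if it predicts 1 where $\eta-\frac12>t$ and 0 where $\eta-\frac12<t$. It suffices to check that $H(f)$ does so.

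Stationarity at $r=f(\mathbf x)$ reads $t=(\eta-\sigma(r))/\rho$, where $\rho=g'(r)/g'(0)$. Jensen's inequality gives $M(z)/M(0)\ge e^{-z\sqrt{2/\pi}}$. Hence for both surrogates,
$$1\ge\rho\ge e^{-|r|/2}\ge2\sigma(-|r|).$$
Let $r>0$. If $\eta\le\sigma(r)$, then $t\le\eta-\sigma(r)\le\eta-\frac12$. Otherwise
$$t\le\frac{\eta-\sigma(r)}{2(1-\sigma(r))}\le\eta-\tfrac12,$$
where the last inequality is linear in $\eta$ and holds at $\eta=\sigma(r)$ and at $\eta=1$. The case $r<0$ is symmetric, and $r=0$ gives $t=\eta-\frac12$. □

## C Conditions for Surrogate Failure

We now show that Theorem 1 is the only source of such guarantees. In this section $\alpha=0$. Define
$$\Gamma_\kappa(g)=\inf_{\mathcal A}\operatorname{osc}(H-\kappa g+\mathcal Ag),\tag{7}$$
and let $\Gamma'_\kappa(g)$ be the same infimum restricted to $q=0$. For demographic parity, let $W_\lambda$ be the supremum of $\Delta-\kappa\Delta_g$ over all data sets, architectures and local minimizers. Define $W'_\lambda$ similarly for stationary points.

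**Theorem 4** (Exact worst-case disparity).

*(1) If the surrogate $g$ is $C^1$, then $W_\lambda\ge\Gamma_\kappa(g)$ for every $\lambda>0$, and $\lim_{\lambda\to\infty}W_\lambda=\Gamma_\kappa(g)$.*

*(2) For every surrogate, the same holds for $W'_\lambda$ and $\Gamma'_\kappa(g)$.*

*Both lower bounds hold already for logistic regression with one feature.*

*Proof of Theorem 4.* Theorem 1 bounds the upper limits, so we prove the lower bounds. We begin with (1). Identical groups give $W_\lambda\ge0$, so fix a finite $\gamma$ with $0<\gamma\le\Gamma_\kappa(g)$.

Let $\nu=P_a-P_b$, where $P_a$ and $P_b$ are finitely supported distributions on $\mathbb R\setminus\{0\}$. Define
$$z_0=\int(H-\kappa g)\,d\nu,\quad z_1=\int g'\,d\nu,\quad z_2=\int rg'\,d\nu,\quad S=\int g''\begin{pmatrix}1&r\\r&r^2\end{pmatrix}d\nu.$$
The attainable tuples $(z_0,z_1,z_2,S)$ form a convex set $\mathcal K$ containing 0. We claim that $\mathcal K$ has distance zero from
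$$\mathcal C=\{z_0\ge\gamma,\ z_1=0,\ z_2\le0,\ S\succeq0\}.$$

Otherwise some linear functional $\Lambda$ has $\sup_{\mathcal K}\Lambda<\inf_{\mathcal C}\Lambda$. Since $\Lambda$ is bounded below on $\mathcal C$, it has the form
$$\Lambda=\mu z_0+uz_1-vz_2+\operatorname{tr}(QS),\qquad \mu,v\ge0,\quad Q\succeq0,$$
and $\inf_{\mathcal C}\Lambda=\mu\gamma$. As $0\in\mathcal K$, we have $\mu>0$ and may take $\mu=1$. Set $q(r)=(1,r)Q(1,r)^T$. Then $\sup_{\mathcal K}\Lambda=\operatorname{osc}(H-\kappa g+\mathcal Ag)$, where excluding $r=0$ changes nothing by left continuity. This oscillation is below $\gamma$, contradicting (7).

So there is a sequence $\nu_n$ along which $z_0\ge\gamma-o(1)$, $z_1\to0$, $\max(0,z_2)\to0$, and $S\succeq-o(1)I$. We turn it into exact local minimizers. Fix $\delta\in(0,1)$, let $m=1/n$, and take groups of equal size. A member of group $s$ is drawn as follows:

- With probability $1-\delta$, draw $x\sim P_s$ and let $P(y=1)=\sigma(x)$.
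- With probability $\delta(1-m)/2$ each, set $x=\pm1$ and let $P(y=1)=\sigma(\pm1)+e_\pm$.
- With probability $\delta m$, set $y=0$ and $x=x^\star$, where $x^\star\ge0$ solves $\delta m\,x^\star\sigma(x^\star)=\lambda(1-\delta)\max(0,-z_2)$.

The last two parts are the same in both groups, so they cancel from every $\Delta_h$. The score $f(x)=x$ is stationary exactly when
$$\tfrac{\delta(1-m)}2(e_++e_-)=\delta m\,\sigma(x^\star)+\lambda(1-\delta)z_1,$$
$$\tfrac{\delta(1-m)}2(e_+-e_-)=\lambda(1-\delta)\max(0,z_2).$$
The solutions $e_\pm$ tend to 0, so they define valid probabilities for large $n$.

Since $\nu_n$ has no mass at 0, the objective is $C^2$ near this point. Its Hessian there is at least
$$\delta(1-m)\sigma'(1)I+\lambda(1-\delta)S,$$
which is positive definite for large $n$. We obtain a strict local minimizer with $\Delta-\kappa\Delta_g=(1-\delta)z_0$. Letting $n\to\infty$ and then $\delta\to0$ gives $W_\lambda\ge\gamma$.

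For (2), remove the constraint on $S$ from $\mathcal C$. This forces $Q=0$, and the same construction gives a stationary point. □

**Theorem 5** (Necessary conditions).

*(1) If $g$ is $C^2$ at 0, then $\Gamma_\kappa(g)\ge1$ for every $\kappa$.*

*(2) If $g(r)=o(\log|r|)$ as $r\to\pm\infty$, then $\Gamma_0(g)=1$.*

*(3) $\Gamma_0'(g)=0$ if and only if, up to a positive factor and an additive constant, $g$ is linear on each half-line with two different slopes, or a rectified log, or its reflection $-\log(1+\max(0,-r)/\tau)$.*

Thus the Laplace and Mills surrogates cannot be made twice continuously differentiable. The logarithmic growth in the last two rows of the table is also necessary. Among surrogates whose slopes vanish at infinity, only the rectified logs and their reflections make every stationary point fair as $\lambda\to\infty$.

*Proof of Theorem 5.* (1) The function $\mathcal Ag-\kappa g$ is continuous at 0, while $H$ jumps by 1.

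(2) Taking $\mathcal A=0$ gives $\Gamma_0\le1$. Suppose $\operatorname{osc}(H+\mathcal Ag)<1$. Then for some $\epsilon>0$, either $\mathcal Ag\le-\epsilon$ on $(0,\infty)$ or $\mathcal Ag\ge\epsilon$ on $(-\infty,0)$. Replacing $g(r)$, $q(r)$ and $u$ by $-g(-r)$, $q(-r)$ and $-u$ reduces the second case to the first. Divide by $r$ and integrate by parts:
$$\Big[\frac{qg'}r\Big]_1^R+\int_1^R\Big(\frac ur-v-\Big(\frac qr\Big)'\Big)g'\,dr\le-\epsilon\log R.$$
The boundary term at $R$ is nonnegative. The coefficient of $g'\ge0$ is bounded in absolute value by some $B$. Hence $B\,(g(R)-g(1))\ge\epsilon\log R-q(1)g'(1)$, a contradiction.

(3) The functions $k+(vr-u)g'$ with $k,u\in\mathbb R$ and $v\ge0$ form a finitely generated cone, which is closed under pointwise limits. So $\Gamma_0'=0$ exactly when
$$(vr-u)g'(r)=H(r)-k$$
for some such constants. If $v=0$, then $g'$ takes two different constant values. If $v>0$, the left side vanishes at $r_0=u/v$. We cannot have $r_0=0$, since the two one-sided limits would give $k=0$ and $k=1$. If $r_0=-\tau<0$, then $k=0$ and $vg'=H/(\tau+r)$. If $r_0=\tau>0$, then $k=1$ and $vg'=(1-H)/(\tau-r)$. Conversely, each listed surrogate satisfies such an identity. □

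For smooth surrogates, better optimization does not help. The next result needs only the regularity it states, and holds for either fairness criterion. It covers the linear, sigmoid and log-sigmoid differences in [4], and the sigmoid, logistic and hinge upper bounds. The sigmoid bound is a difference penalty plus a constant.

**Theorem 6** (Failure at the global minimizer). *Consider either*

*(1) a difference penalty with $g$ Lipschitz and $C^2$ near 0, possibly using different surrogates $g_0,g_1$ for the two labels; or*

*(2) a penalty $\mathbb E_ag(f)+\mathbb E_bg(-f)$ with $g$ convex and $C^2$ near 0.*

*For every $\lambda>0$ and $\delta\in(0,1)$, there is a data set with one feature on which penalized logistic regression has a unique global minimizer, and this minimizer has $\Delta\ge1-2\delta$. In case (1), its penalty can be made arbitrarily close to 0.*

*Proof of Theorem 6.* Take groups of equal size. A fraction $1-\delta$ of each group, the bulk, has uniformly random labels. It lies at $x=\zeta$ for group $a$ and at $x=-\zeta$ for group $b$, where $\zeta>0$. The rest of each group is split evenly between $x=\pm\rho$, with $P(y=1)=\eta_\pm\in[\frac14,\frac34]$. The score $f(x)=x$ has $\Delta\ge1-2\delta$ under either criterion.

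The two stationarity equations for this score can be written as
$$\eta_\pm=\sigma(\pm\rho)+\varepsilon_\pm(\eta_+,\eta_-),$$
where the continuous functions $\varepsilon_\pm$ collect the bulk loss and the penalty. For fixed $\rho$, the bulk's contribution tends to 0 with $\zeta$, uniformly in $\eta_\pm$. The points $\pm\rho$ cancel from the penalty in case (1). In case (2) they contribute $O(\rho)$, through $g'(\rho)-g'(-\rho)$. Fix $\rho$ small. For all small $\zeta$, Brouwer's theorem then gives a solution in $[\frac14,\frac34]^2$.

In case (2) the objective is strictly convex, and we are done.

In case (1), the penalty is a bounded multiple of $\bar g(w_0+w\zeta)-\bar g(w_0-w\zeta)$, where $\bar g$ is $(g_0+g_1)/2$ or $g_0$ according to the criterion. Let $\zeta\to0$, so that $\eta_\pm\to\sigma(\pm\rho)$. The limiting objective is a logistic loss with positive definite Hessian and linear growth, minimized at $(w_0,w)=(0,1)$. The actual objective differs from it by $o(1)(1+|w_0|+|w|)$, so its global minimizers exist and converge to $(0,1)$. On a fixed small ball around that point the Hessians converge uniformly, because $\bar g''$ is continuous near 0. The objective is therefore strictly convex on the ball, and the stationary point $(0,1)$ is its only global minimizer. □

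The same data show that the Laplace bound is sharp. Take demographic parity and bulk fraction $1-\delta=d<\min(1,\tau^2/(4\lambda))$. The stationarity argument only needs $g'$ to be continuous. As $\zeta\to0$, the Hessian tends to
$$\operatorname{diag}\big(d/4+(1-d)\sigma'(\rho)-\lambda d/\tau^2,\ (1-d)\rho^2\sigma'(\rho)\big),$$
which is positive definite for small $\rho$. This gives local minimizers with $\Delta=d$ and $\Delta_g\to0$.

## D Mini-Batch and Multi-Class Training

Deep networks are rarely trained to a local minimum. The rectified log $g(r)=\log(1+\max(0,r))$ does not need one.

Let $P$ be any distribution. Consider $k$ rate constraints $\Delta^j(f)=\mathbb E_P[c_j(\mathbf x,s,y)H(f)]$ with $|c_j|\le B$. Demographic parity has $c=1_{\{s=a\}}/P(s=a)-1_{\{s=b\}}/P(s=b)$. Including $-c$ makes a constraint two-sided, and equalized odds then uses $k=4$.

At step $t$ the score is $f_t=\beta_t^T(1,\Phi_t)$, where $\|(1,\Phi_t(\mathbf x))\|\le D$. The hidden layers $\Phi_t$ may depend on the past in any way. We draw a fresh mini-batch from $P$, with average $\hat{\mathbb E}_t$ and hard disparities $\hat\Delta_t^j=\hat{\mathbb E}_t[c_jH(f_t)]$. Let $G=D(1+\lambda B)$. The last layer takes a gradient step of size $1/(G\sqrt T)$ on
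$$\hat{\mathbb E}_t\Big[\ell_y(f)+\lambda\sum_j\pi_{tj}c_j\,g(f)\Big],\qquad \pi_{tj}\propto\exp\Big(\frac1B\sqrt{\frac{2\log k}T}\sum_{i<t}\hat\Delta_i^j\Big),$$
where $\sum_j\pi_{tj}=1$. For $k=1$ this is SGD with a fixed multiplier. For $k>1$, updating multipliers from hard disparities follows Cotter et al. [7]. Finally, let $\beta^\circ=(-1,\mathbf 0)$ and $\omega=\frac12(1+\|\beta_1-\beta^\circ\|^2)$.

**Theorem 7** (Fairness of SGD). *With probability at least $1-\delta$,*
$$\max_j\frac1T\sum_{t=1}^T\Delta^j(f_t)\le\frac{\log(1+e)}\lambda+\frac{\omega D(B+1/\lambda)+2B\sqrt{2\log(k/\delta)}}{\sqrt T}.$$

The left side is the largest population disparity of the classifier that uses a uniformly random iterate. The network enters the bound only through $D$ and the initialization of its last layer.

*Proof of Theorem 7.* Let $\nabla_t$ be the last-layer gradient, so $\|\nabla_t\|\le G$. Expanding $\|\beta_{t+1}-\beta^\circ\|^2$ and telescoping, as in Zinkevich [22], gives
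$$\sum_t\langle\nabla_t,\beta_t-\beta^\circ\rangle\le\omega G\sqrt T.$$
For every $\Phi_t$ we have $(\beta_t-\beta^\circ)^T(1,\Phi_t)=f_t+1$. Also $(r+1)g'(r)=H(r)$. Thus
$$\langle\nabla_t,\beta_t-\beta^\circ\rangle=\hat{\mathbb E}_t[(f_t+1)\ell_y'(f_t)]+\lambda\sum_j\pi_{tj}\hat\Delta_t^j.$$
Convexity of $\ell_y$ gives $(r+1)\ell_y'(r)\ge\ell_y(r)-\ell_y(-1)\ge-\log(1+e)$. Hence
$$\frac1T\sum_{t,j}\pi_{tj}\hat\Delta_t^j\le\frac{\log(1+e)}\lambda+\frac{\omega G}{\lambda\sqrt T}.$$

For any rewards in $[-B,B]$, exponential weights with the stated rate satisfies [6, 9]
$$\max_j\sum_t\hat\Delta_t^j\le\sum_{t,j}\pi_{tj}\hat\Delta_t^j+B\sqrt{2T\log k}.$$
The terms $\Delta^j(f_t)-\hat\Delta_t^j$ are martingale differences, each confined given the past to an interval of length $2B$. By the Azuma–Hoeffding inequality, all $k$ sums are at most $B\sqrt{2T\log(k/\delta)}$ with probability at least $1-\delta$. Combining the three bounds proves the claim. □

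Finally, we generalize the Laplace bound to $K$ classes on a finite data set. Let $f(\mathbf x)\in\mathbb R^K$ have unpenalized intercepts, let $L$ be the soft-max cross-entropy, and let $H_i(r)$ indicate that class $i$ has the largest score. Let $Z=\tau\sqrt{2\mathcal E}\,N$, where $\mathcal E$ is standard exponential and $N\sim\mathcal N(0,I_K)$ is independent of it. Define $g_i(r)=\mathbb E H_i(r+Z)$. For arbitrary costs $c_i(\mathbf x,s,y)$, define the hard and surrogate penalties
$$V=\sum_i\mathbb E[c_iH_i(f)],\qquad U=\sum_i\mathbb E[c_i\,g_i(f)].$$

**Theorem 8** (Multi-class case). *At every local minimizer of $L+\lambda U$, there is an ordering of the classes such that, when ties are broken by this ordering, $V\le U+\tau^2/\lambda$.*

*Proof of Theorem 8.* View $L$, $U$ and $V$ as functions of a shift $z\in\mathbb R^K$ of the intercepts. Then $U(z)=\mathbb EV(z+Z)$ is continuous. The characteristic function of $Z$ is $(1+\tau^2\|\xi\|^2)^{-1}$, so $\tau^2\nabla^2U=U-V$ as distributions, where $\nabla^2$ is the Laplacian. With soft-max probabilities $p_i$, we also have $\nabla^2L=\mathbb E\sum_ip_i(1-p_i)\le1$.

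For small $z$ with distinct coordinates, $V(z)$ is the hard penalty of $f$ with ties broken by the order of those coordinates. Suppose the claim fails for all $K!$ orderings. Then on a small ball around 0, for some $\epsilon>0$,
$$\nabla^2(L+\lambda U)\le1+\lambda(U-V)/\tau^2\le-\epsilon.$$
So $L+\lambda U+\epsilon\|z\|^2/(2K)$ is continuous and superharmonic, yet has a strict local minimum at 0. This contradicts the mean value inequality. □

**Limitations.** The bounds of Sec. B and Theorem 8 are one-sided and concern the training data. Theorem 7 gives two-sided population bounds, but for a randomized classifier. Optimal accuracy is proved only for unrestricted models with $\tau\ge2$, while the Laplace bound is tightest for small $\tau$. We report no experiments.
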